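# Unsupervised Ensemble Learning at the Supervised Rate, without Finding the Dependent Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In unsupervised ensemble learning, classifiers often come in groups whose errors are strongly dependent. Existing methods detect the groups and then fit a parametric model to each of them. We prove that neither step is needed. Suppose that, given the label, the $m$ classifiers split into unknown independent groups, none containing too large a fraction of the ensemble. The dependence within a group is arbitrary, and each class may have its own groups. Then any family of meta-learners of VC dimension $D$ can be evaluated and learned to accuracy $\varepsilon$ from $O((D+m)/\varepsilon^2)$ unlabeled instances. This holds although detecting the groups may require exponentially many *labeled* instances. If all classes share the same groups, it suffices that each group is smaller than $m/2$, the dependence on $m$ can be made logarithmic, and the problem reduces in polynomial time to supervised learning. If the groups depend on the class, evaluating a single black-box meta-learner requires exponential time. The main tool is a formula for the class-conditional distributions that is correct whenever either of two proposed groupings is correct.

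## 1 Introduction

In crowdsourcing, computational biology and the evaluation of language models, one often has the predictions of many classifiers and no ground truth. The basic question is whether they can be combined as well as if labels were available.

Dawid and Skene [9] studied this question for classifiers that are independent given the label, and spectral methods now estimate their model efficiently [2, 16]. Jaffe, Fetaya, Nadler, Jiang and Kluger [11] showed that real ensembles contain groups of strongly dependent classifiers, for which the best meta-learner is non-linear. In their model, the members of a group are independent noisy copies of one binary latent variable. They detect the groups from the covariance matrix and then fit the model. Their analysis concerns the population covariance, and does not bound the error of the resulting meta-learner.

Later works use other parametric forms of dependence. These include pairwise graphical models [4, 19] and, for well-separated classes, Gaussian copulas with unknown blocks [13]. Kleindessner and Awasthi [12] estimate individual error rates when a minority of the classifiers is arbitrary and the rest are independent.

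Non-parametric results are available when a split into three conditionally independent views is *known*. The model is then identifiable [1], and Steinhardt and Liang [18] estimate and minimize losses that decompose over the views. Groups that vary with the class appear in latent class analysis [7, 14]. The identifiability argument in [7] pools the groups of all classes into common views, and such views need not exist.

In this paper the groups are unknown, the dependence inside them is unrestricted, and the meta-learner is an arbitrary function. In Sec. 2 we define the model and state the results. In Sec. 3 we derive a formula that tolerates a wrong grouping. We use it in Sec. 4 to estimate the accuracies of the classifiers, and in Sec. 5 to construct the meta-learner. Sec. 6 contains the lower bounds. The lemmas are proved in the appendix.

## 2 Problem Setup

**Notations.** Let $Y\in[q]$ be the label, where $q\ge2$, and let $w_y=\Pr(Y=y)$. We observe $X=(X_1,\dots,X_m)$. The variable $X_i$ contains the prediction $f_i\in[q]$ of classifier $i$, and possibly other information such as scores or features. Let $P_y$ be the law of $X$ given $Y=y$, and $P_y[S]$ its marginal on $S\subseteq[m]$.

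The confusion matrix of classifier $i$ is $A_i(l,y)=\Pr(f_i=l\mid Y=y)$. We call the matrix, or the classifier, *$\delta$-good* if it is invertible and

$$
A_i(y,y)\ge A_i(y,z)+\delta\quad(z\ne y),\qquad \max_{y,l}|A_i^{-1}(y,l)|\le1/\delta .
$$

For $q=2$, this says exactly that sensitivity plus specificity is at least $1+\delta$.

A meta-learner is a function $h$ from the product of the ranges of the $X_i$ to $[q]$. Its error is $\operatorname{err}(h)=\Pr(h(X)\ne Y)$. A family $\mathcal H$ has *dimension at most $D$* if, for each $y$, the sets $\{h=y\}$, $h\in\mathcal H$, have VC dimension at most $D$. We make the usual measurability assumptions.

**A model with arbitrary dependence inside groups.** A *structure* $\mathcal G=(\mathcal G_1,\dots,\mathcal G_q)$ consists of one partition of $[m]$ for each class. It is *valid* if

$$
P_y=\bigotimes_{G\in\mathcal G_y}P_y[G]\qquad\text{for all }y .
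$$

Merging parts preserves validity. In the *shared* model we consider only structures whose partitions all coincide, and put $p=1$. In the *class-specific* model we allow all structures, and put $p=q$. Throughout, $k=2p$.

**Assumption A.** Each $w_y$ is at least $\delta$, all but at most $s$ classifiers are $\delta$-good, and there is a valid structure whose parts, called groups, all have size less than

$$
\frac{m-2s}{k(k-1)} . \tag{1}
$$

The learner knows $p$, $\delta$ and $s$. It does not know the groups, or which classifiers are good. The remaining classifiers may be useless or misleading.

For $s=0$, the bound (1) is $m/2$ in the shared model, and $m/12$ in the binary class-specific model. The latter covers, for example, classifiers on a $13\times13$ grid that are dependent along rows in one class and along columns in the other. Such an ensemble need not admit any split into conditionally independent views.

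**Remark on identifiability.** The bound $m/2$ cannot be relaxed. Let $Y,Y'$ be fair bits that differ with probability $1/4$. Let half of the classifiers output $Y$, and the rest $Y'$. Either bit may be the label, with all classifiers $\frac12$-good and Bayes error zero. Every meta-learner has error at least $1/8$ for one of the two choices. We do not know the best constant in the class-specific model.

**Problem formulation.** We are given $n$ independent unlabeled copies of $X$. A procedure *solves $\mathcal H$ to accuracy $\varepsilon$* if it returns a function $\widehat{\operatorname{err}}$ and a meta-learner $\hat h\in\mathcal H$ with

$$
\sup_{h\in\mathcal H}|\widehat{\operatorname{err}}(h)-\operatorname{err}(h)|\le\varepsilon,
\qquad
\operatorname{err}(\hat h)\le\inf_{h\in\mathcal H}\operatorname{err}(h)+\varepsilon .
$$

The procedure may call a *supervised oracle*, which minimizes over $\mathcal H$ the error on a finite labeled sample with non-negative weights. An oracle call, or an evaluation of a meta-learner, counts as one step.

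Below, $0<\varepsilon\le\delta$ and $0<\beta\le1/2$. The letter $\kappa$ denotes quantities of the form $\delta^{-C}$, where $C$ depends only on $p$ and may change between occurrences. Since $2\le q\le1/\delta$, it absorbs constants and powers of $q$.

**Main results.**

**Theorem 1.** *Under Assumption A, in either model, there is a procedure that solves any $\mathcal H$ of dimension at most $D$ to accuracy $\varepsilon$, with probability at least $1-\beta$, whenever*

$$
n\ge\kappa\,\frac{D+m+\log(1/\beta)}{\varepsilon^2}.
$$

*For fixed $p$, it takes $2^{O(m)}\operatorname{poly}(n)$ steps.*

**Theorem 2.** *In the shared model, the same guarantee is achieved whenever*

$$
n\ge\kappa\,\frac{D+s+\log(m/\beta)\log^3(1/\varepsilon)}{\varepsilon^2},
$$

*by an algorithm that takes $\operatorname{poly}(m,n)\,2^{O(s)}(1/\varepsilon)^{O(1/\delta^2)}$ steps.*

The term $D/\varepsilon^2$ is needed in the worst case even with labels. To see this, attach to $X_1$ a hard instance of agnostic learning [3, Ch. 5], and let the predictions be independent noisy copies of $Y$. Theorem 3 below shows that the exponent $1/\delta^2$, and the exponential time for class-specific groups, are both necessary for evaluating black-box meta-learners. The factors $\kappa$ are large, and we have not optimized them.

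As an application, let $\mathcal H$ consist of the Bayes rules of the model in [11]. For each of at most $m^m$ groupings, such a rule is the sign of a polynomial of degree $O(m)$ in $O(m)$ parameters. The bound on sign patterns of polynomials [3, Ch. 8] gives $D=O(m\log m)$. Hence, under Assumption A, $\kappa(m\log m+\log(1/\beta))/\varepsilon^2$ instances suffice to come within $\varepsilon$ of the Bayes error. No condition that makes the groups detectable is required.

## 3 Estimation with two competing structures

A valid structure lets us recover $P_y$ by multiplying the laws of its parts. The difficulty is that validity cannot be tested from a sample of reasonable size. We therefore work with pairs of structures.

**Common anchors.** A set of classifiers is *spread* in a structure if no two of them share a part in any of its partitions.

**Lemma 1.** *Let $J\subseteq[m]$ be non-empty. Suppose that every part of two structures contains fewer than $|J|/(k(k-1))$ members of $J$. Then some $k+1$ members of $J$ are spread in both structures.*

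We call these classifiers *anchors*. For an anchor $j$ with invertible $A_j$, put $u_j^y=A_j^{-1}(y,f_j)$. These are the usual weights for correcting label noise [15], and they satisfy

$$
\mathbb E[u_j^y\mid Y=z]=\mathbf 1\{y=z\}. \tag{2}
$$

**The ideal setting.** Let $X^{(1)},\dots,X^{(b)}$ be independent unlabeled instances. For $\sigma:[m]\to[b]$, let $X^\sigma$ be the synthetic instance whose $i$-th coordinate is taken from $X^{(\sigma(i))}$. A *splicing formula* is a finite sum of terms

$$
\varphi\longmapsto\mathbb E\big[\omega\,\varphi(X^\sigma)\big].
$$

Each weight $\omega$ is, up to sign, a product of factors $w_z$, $1/w_z$ and $u_j^z(X^{(t)})$, with $j$ an anchor. Thus a splicing formula involves only the unlabeled distribution, $w$, and the confusion matrices of the anchors.

**Lemma 2.** *Given structures $\mathcal G,\mathcal C$ and $k+1$ anchors spread in both, one can construct splicing formulas $W_y^{\mathcal G,\mathcal C}$, $y\in[q]$, with the following property. If the anchors have invertible confusion matrices, and at least one of $\mathcal G,\mathcal C$ is valid, then for every bounded $\varphi$,*

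$$
W_y^{\mathcal G,\mathcal C}(\varphi)=\mathbb E[\varphi(X)\mid Y=y].
$$

*Each formula has at most $q^C$ terms, each involving at most $C$ instances and $C$ factors, where $C$ depends only on $p$.*

In the terminology of missing-data problems, the formula is *doubly robust* [17]. Here the two competing models are two unrelated sets of independence assumptions.

**Estimation from a sample.** Divide the sample into disjoint $b$-tuples, and replace each expectation by an average over them. Denote the result by $\widehat W_y^{\mathcal G,\mathcal C}$.

**Lemma 3.** *Fix a formula from Lemma 2 with $\delta/4$-good anchors, and a class of $\{0,1\}$-valued functions of VC dimension at most $D$.*

*(a) With probability at least $1-\beta$, $\ \sup_\varphi|\widehat W(\varphi)-W(\varphi)|\le\kappa\sqrt{(D+\log(1/\beta))/n}$.*

*(b) Replacing $w$ and the anchors' matrices by estimates with entrywise error $\eta\le1/\kappa$ changes every $\widehat W(\varphi)$ by at most $\kappa\eta$, for every sample.*

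Now take a list of structures, any two of which have common anchors, and form the array of estimates indexed by $(\mathcal G,\mathcal C)$. If the list contains a valid structure, its whole row and its whole column are close to the truth. Hence so is

$$
\min_{\mathcal G}\max_{\mathcal C}\ \widehat W_y^{\mathcal G,\mathcal C}(\varphi). \tag{3}
$$

Indeed, the accurate column bounds every row maximum from below, and the accurate row bounds the minimum from above. We never need to know which structure is valid. Related minimax rules for arrays of doubly robust estimators appear in [8].

## 4 Estimating the accuracies

**Three independent classifiers.** Given $w$ and three confusion matrices, define the table

$$
\Theta(l_1,l_2,l_3)=\sum_yw_y\,A_1(l_1,y)A_2(l_2,y)A_3(l_3,y). \tag{4}
$$

The next lemma is a version of the standard spectral method [2].

**Lemma 4.** *There is a polynomial-time procedure with the following property. If its input is entrywise within $\tau\le1/\kappa$ of a table (4) with all $w_y\ge\delta/2$ and $\delta/2$-good matrices, then its output is entrywise within $\kappa\tau$ of $(w,A_1,A_2,A_3)$.*

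**A local test for dependence.** Call $T\subseteq[m]$ *correct* if it consists of $k+1$ classifiers that are $\delta$-good and spread in the true structure. By Lemma 1, a correct $T$ exists. Our algorithms try every $T$ of size $k+1$, and discard it if a computation is undefined.

Fix $T$, a tolerance $\tau$, and a small set $R\subseteq[m]$. Estimate $w$ and the matrices of the members of $T$ by Lemma 4. List all structures on $R\cup T$ in which each part contains exactly one member of $T$. There are at most $(k+1)^{p|R|}$ of them, and one is valid if $T$ is correct. With this list, (3) estimates class-conditional probabilities of events determined by $R$.

We apply this to the counts

$$
N_S=\sum_{j\in S}\mathbf 1\{f_j=v_j\},\qquad S\subseteq R .
$$

The pattern $v$ ranges over $[q]^R$ if $|R|\le3$, and over the $q$ constant patterns otherwise. We estimate the distribution function of $N_S$ given $Y=y$ at $0,\dots,|S|-1$. Taking running maxima and truncating to $[0,1]$ gives a probability law $\hat\nu_S^{y,v}$.

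Let $d$ be the supremum distance between distribution functions. A set $B\subseteq R$ *passes* for class $y$ if

$$
d\big(\hat\nu_S^{y,v},\ \hat\nu_{S\cap B}^{y,v}*\hat\nu_{S\setminus B}^{y,v}\big)\le3\tau\qquad\text{for all }S\text{ and }v .
$$

Two members of $R$ are *tied* for class $y$ if no passing set contains exactly one of them.

**Lemma 5.** *Let $L\ge3$, $\tau\le1$ and $n\ge\kappa(L\log m+\log(1/\beta))/\tau^2$. With probability at least $1-\beta$, the following hold for every correct $T$, every $R$ with $|R|\le L$, and every $y$.*

*(a) The estimates of $w$ and of the laws of the counts have error at most $\tau$.*

*(b) Classifiers tied for class $y$ belong to the same group of class $y$.*

*(c) If no pair in $R$ is tied for class $y$, then for each pattern the law of $N_R$ given $Y=y$ is within $d$-distance $6|R|\tau$ of the law it would have if its summands were independent.*

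**Validating the anchors.** We cannot recognize a correct $T$. We can, however, check a condition which guarantees that the estimates obtained from $T$ are accurate.

> **Algorithm 1: Estimating the accuracies.** For each $T$ of size $k+1$:
>
> 1. Estimate $w$, and estimate each $A_j$ using $R=\{j\}$. Project $\hat w$ and the columns of each $\hat A_j$ onto the simplex. Let $\hat I=\{j:\hat A_j\text{ is }\delta/2\text{-good}\}$.
> 2. For each class, join the pairs that are tied in some $R$ of size three. In the shared model, pool the ties of all classes. The connected components form a structure $\mathcal C$.
> 3. Return $(\hat w,\hat A,\hat I)$ and stop if all of the following hold:
>    - $\min_y\hat w_y\ge\delta/2$ and $|\hat I|\ge m-s$;
>    - all parts of $\mathcal C$ have size less than (1);
>    - for each triple spread in $\mathcal C$, the empirical law of its predictions is entrywise within $\kappa_0\tau$ of the table (4) computed from $\hat w,\hat A$.

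Here $\kappa_0$ is a fixed quantity of the form $\kappa$, specified in Appendix F.

**Lemma 6.** *Let $\tau\le1/\kappa$ and $n\ge\kappa\log(m/\beta)/\tau^2$. With probability at least $1-\beta$, Algorithm 1 returns $w$ and all the $A_j$ with entrywise error at most $\kappa\tau$. Moreover, $\hat I$ contains every $\delta$-good classifier, and all its members are $\delta/4$-good. The running time is $\kappa\,m^{O(p)}n$.*

## 5 The meta-learner

We run Algorithm 1 on the first half of the sample, and reserve the second half for comparing meta-learners.

**Learning from a list of structures.** Call a structure *balanced* if each of its partitions has at most $2k(k-1)$ parts, and each part contains fewer than $|\hat I|/(k(k-1))$ members of $\hat I$.

The true structure has a balanced coarsening. Its groups satisfy the second condition because $|\hat I|\ge m-s$. While a partition has more than $2k(k-1)$ parts, merging the two with the fewest members of $\hat I$ preserves that condition.

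Let $\Pi$ be a list of balanced structures that contains a valid one and does not depend on the second half of the sample. By Lemma 1, each pair in $\Pi$ has common anchors in $\hat I$. Using the second half, define

$$
e^{\mathcal G,\mathcal C}(h)=\sum_y\hat w_y\,\widehat W_y^{\mathcal G,\mathcal C}(\mathbf 1\{h\ne y\}),
\qquad
\widehat{\operatorname{err}}(h)=\min_{\mathcal G\in\Pi}\max_{\mathcal C\in\Pi}e^{\mathcal G,\mathcal C}(h). \tag{5}
$$

For each $\mathcal G\in\Pi$, let $h_{\mathcal G}$ minimize $e^{\mathcal G,\mathcal G}$ over $\mathcal H$. This is a weighted error on synthetic labeled instances. Negative weights are removed by the identity

$$
-\mathbf 1\{h\ne y\}=\sum_{z\ne y}\mathbf 1\{h\ne z\}-(q-1),
$$

so one oracle call finds $h_{\mathcal G}$. Let $\hat h$ be the $h_{\mathcal G}$ with the smallest $\widehat{\operatorname{err}}$.

Suppose the accuracies are estimated to within $\varepsilon/\kappa$, and

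$$
n\ge\kappa\,\frac{D+\log(|\Pi|/\beta)}{\varepsilon^2}. \tag{6}
$$

By Lemmas 2 and 3 and a union bound, with probability at least $1-\beta/2$ we have $\sup_h|e^{\mathcal G,\mathcal C}(h)-\operatorname{err}(h)|\le\varepsilon/4$ for all pairs with a valid member. As in (3), the same bound holds for $\widehat{\operatorname{err}}$. For a valid $\mathcal G\in\Pi$, it follows that

$$
\operatorname{err}(\hat h)\le\operatorname{err}(h_{\mathcal G})+\varepsilon/2\le\inf_{h\in\mathcal H}\operatorname{err}(h)+\varepsilon .
$$

*Proof of Theorem 1.* Apply Lemma 6 with $\tau=\varepsilon/\kappa$ and failure probability $\beta/2$. Let $\Pi$ consist of all balanced structures. Then $|\Pi|\le(2k(k-1))^{pm}$, so (6) holds. The procedure (5) takes $\operatorname{poly}(|\Pi|,m,n)$ steps. ∎

**A short list in the shared model.** Now let $p=1$. The idea is to merge classifiers that are known to share a group. If few clusters remain, we can enumerate their groupings. If many remain and the local test finds no tie, a vote among their representatives is almost always right and can replace the labels.

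Let $L=\lceil32\delta^{-2}\ln(400q/(\delta\varepsilon))\rceil$, so that $L=O(\delta^{-2}\log(1/\varepsilon))$. For $R\subseteq\hat I$ of size $L$, define

$$
Z_y=\frac1L\sum_{j\in R}\big(\mathbf 1\{f_j=y\}-\hat A_j(y,y)\big),\qquad
\hat Y_R=\arg\max_yZ_y,\qquad
\Phi_R=\max\{Z_{(1)},\,Z_{(2)}+\delta/8\},
$$

where $Z_{(1)}\ge Z_{(2)}$ are the two largest scores. Call $R$ *certified* if the average of $\Phi_R$ over the first half of the sample is at most $\delta\varepsilon/64$. The idea of bounding the error of a vote from individual accuracies and unlabeled data appears in Balsubramani and Freund [5].

**Lemma 7.** *Take $\tau=\varepsilon/(\kappa L)$ with $\kappa$ sufficiently large, and let $n$ be as in Theorem 2. With probability at least $1-\beta/2$, the conclusions of Lemmas 5 and 6 hold, and for every $R\subseteq\hat I$ of size $L$:*

*(a) If $R$ is certified, then $\Pr(\hat Y_R\ne Y)\le\varepsilon/4$.*

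*(b) If $R$ is not certified, then for every correct $T$, some pair in $R$ is tied for some class.*

> **Algorithm 2: Finding an accurate vote or a short list.** Start with $\Pi$ empty. For each triple $T$:
>
> 1. Place each classifier in its own cluster.
> 2. While $\hat I$ contains at least $L$ clusters, let $R$ consist of one member from each of $L$ of them. If $R$ is certified, return $\hat Y_R$ and stop. Otherwise merge the clusters of a tied pair in $R$, or discard $T$ if there is no such pair.
> 3. Add to $\Pi$ all balanced partitions whose parts are unions of clusters.
>
> After all triples have been tried, return $\Pi$.

*Proof of Theorem 2.* Work on the event of Lemma 7.

Suppose that Algorithm 2 returns a vote. Use it to label the second half of the sample, let $\widehat{\operatorname{err}}$ be the empirical error against these labels, and minimize it by one oracle call. By Lemma 7(a) and the VC inequality, $\widehat{\operatorname{err}}$ is uniformly within $\varepsilon/2$ of $\operatorname{err}$ with probability at least $1-\beta/2$. This gives the guarantee.

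Suppose instead that it returns a list. By Lemma 7(b), a correct $T$ is never discarded. By Lemma 5(b), its clusters always lie inside true groups. Hence $\Pi$ contains a balanced coarsening of the true partition. Each $T$ that reaches step 3 has fewer than $L+s$ clusters, and a balanced partition has at most four parts. Thus $|\Pi|\le m^34^{L+s}$, so (6) holds and we apply (5).

Each $T$ requires at most $m$ local tests, each taking $2^{O(L)}\kappa n$ steps. The total time is therefore $\operatorname{poly}(m,n)\,2^{O(L+s)}$. ∎

## 6 Lower bounds

Here the labels are $\pm1$, $s=0$ and $X_i=f_i$. An *evaluator* receives unlabeled instances and may query one meta-learner $h$ at any points. It must estimate $\operatorname{err}(h)$ within $\varepsilon$ with probability at least $2/3$, for every $h$ and every ensemble satisfying Assumption A. Its *cost* is its worst-case number of instances and queries. Theorems 1 and 2 give evaluators by taking $\mathcal H=\{h\}$.

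**Theorem 3.** *There are absolute constants $c,\delta_0>0$ for which the following hold.*

*(a) In the shared model, for all $\varepsilon\le\delta\le\delta_0$ there is an $m=O(\delta^{-2}\log(1/\varepsilon))$ for which every evaluator has cost at least $(1/\varepsilon)^{c/\delta^2}$.*

*(b) In the class-specific model with $\delta=1/10$ and $\varepsilon=3^{-15}$, every evaluator has cost at least $e^{cm}$, for all large $m$ divisible by $182$.*

*(c) Fix $\delta\le1/4$. There is a random ensemble with three shared groups of size $m/3$ such that, with probability $1-o(1)$, Assumption A holds and each $P_y[G]$ is at total variation distance $1-o(1)$ from the product of its marginals. Yet a labeled sample of size at most $e^{cm}$ from this random ensemble is at distance $o(1)$ from a sample of a conditionally independent ensemble.*

By Theorem 1, $O(m)$ instances suffice in (b), so the obstacle there is computational. Part (c) shows that even extreme dependence may be undetectable at the sample sizes of our theorems.

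**Hiding the groups.** Fix $r\ge2$. Let $\Lambda\subseteq[m]$ have size $\ell\ge m/(r+1)$, and split it uniformly at random into equal pieces $\Lambda_1,\dots,\Lambda_r$.

A *template* is a law $\mu$ of $(X,Y,V)$, with $Y$ uniform and $V\in\{\pm1\}$, together with a structure valid for $\mu$ for each split. The law $\mu$ does not depend on the split. Call a group *hidden* if it meets $\Lambda$. We require the following.

1. For each class, either $\Lambda$ is a group, or the hidden groups meet $\Lambda$ in $\Lambda_1,\dots,\Lambda_r$.
2. Given $Y$, the law of $X_\Lambda$ is a mixture of product laws with coordinate probabilities in $[1/4,3/4]$.
3. The law of $V$ given $(X,Y)$ depends only on $Y$ and the values in the hidden groups of class $Y$.

**Lemma 8.** *There is a $\gamma=\gamma(r)>0$ such that each template yields a random ensemble, for which the template's structure is valid, and a random meta-learner $h$, with the following properties as $\ell\to\infty$, uniformly over templates.*

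*(a) With probability $1-o(1)$, all confusion matrices are entrywise within $e^{-\gamma\ell}$ of those of $\mu$, and $|\operatorname{err}(h)-\mu(V\ne Y)|\le e^{-\gamma\ell}$.*

*(b) A labeled sample of size at most $e^{\gamma\ell}$ is within $o(1)$ in total variation of a sample from $\mu$.*

*(c) For any algorithm of cost at most $e^{\gamma\ell}$, the law of its output is within $o(1)$ of a law that depends on $\mu$ only through the law of $(X,V)$.*

It therefore suffices to find two templates that agree on $(X,V)$ but have different values of $\mu(V\ne Y)$.

*Proof of Theorem 3.* (a) Let $r=3$ and $\Lambda=[m]$. Under $\mu$, let the classifiers be independent given $Y$, each correct with probability $1/2+\delta$. In the first template $V=Y$. In the second, $V$ is a fresh draw from the posterior of $Y$ given $X$. The two templates agree on $(X,V)$.

In the second template, $\mu(V\ne Y)$ is at least the Bayes error. By the Cauchy–Schwarz inequality,

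$$
\tfrac12\sum_x\min\{P_1(x),P_{-1}(x)\}\ge\tfrac14\Big(\sum_x\sqrt{P_1(x)P_{-1}(x)}\Big)^2=\tfrac14(1-4\delta^2)^m\ge\tfrac14e^{-5\delta^2m}.
$$

Let $m$ be the largest multiple of three for which the last quantity is at least $4\varepsilon$. If $\delta_0$ is small, then $m\ge\ln(1/\varepsilon)/(10\delta^2)$ and $e^{-\gamma m}\le\varepsilon/2$.

By Lemma 8(a), with probability $1-o(1)$ both ensembles satisfy Assumption A, the first has $\operatorname{err}(h)\le\varepsilon/2$, and the second has $\operatorname{err}(h)\ge7\varepsilon/2$. An evaluator must answer in disjoint intervals in the two cases, each with probability at least $2/3-o(1)$. By Lemma 8(c), its cost exceeds $e^{\gamma m}$.

(b) Let $r=13$ and $m=14\ell$. Outside $\Lambda$ there are blocks $B_1,\dots,B_{13}$, each consisting of $\ell$ identical classifiers. Their outputs $a=(a_1,\dots,a_{13})$ are independent given $Y$, and each is correct with probability $3/4$.

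Given $Y$, the vector $X_\Lambda$ is independent of $a$. If $Y=-1$, it is uniform. If $Y=1$, a fair coin decides whether it is uniform or has independent coordinates equal to $1$ with probability $3/4$. All classifiers are then $\frac18$-good.

The groups of class $1$ are $B_1,\dots,B_{13},\Lambda$. Those of class $-1$ are the sets $B_i\cup\Lambda_i$. All have size at most $m/13<m/12$.

In the first template $V=Y$. For the second, let $\theta=3^{-13}$, and set $V=-Y$

- with probability $\theta P_1(a)/P_{-1}(a)\le1$, if $Y=-1$;
- with probability $2\theta$, if $Y=1$ and the coin chose the uniform law.

Otherwise set $V=Y$. At each point $(a,x_\Lambda)$, both changes move mass $\frac\theta2P_1(a)2^{-\ell}$, in opposite directions. So the templates agree on $(X,V)$, while $\mu(V\ne Y)$ equals $0$ and $\theta=9\varepsilon$, respectively. We conclude as in (a).

(c) Take the first template of (a), with $m\to\infty$, and apply Lemma 8(a,b). In the construction of Appendix H, each $P_y[G]$ is supported on at most $(4/3)^{m/18}$ points for large $m$. The product of its marginals gives each point mass at most $(4/5)^{m/3}$, so it gives the support mass $o(1)$. ∎

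## Appendix

### A. Proof of Lemma 1

We use Füredi's theorem [10]: in a $k$-partite $k$-uniform hypergraph, the fractional matching number is at most $k-1$ times the matching number. For $k=2$, this follows from König's theorem.

The two structures supply $k$ partitions. Use their parts as $k$ classes of vertices, and let each $j\in J$ be the edge formed by the parts that contain it. Let $g$ be the largest number of members of $J$ in a part. Giving every edge weight $1/g$, and adding the weights of repeated edges, yields a fractional matching of size $|J|/g>k(k-1)$. Hence there is a matching with more than $k$ edges. The corresponding classifiers are spread in both structures. ∎

### B. Proof of Lemma 2

Let $T$ be the set of anchors. In each partition, merge all parts without an anchor into the part of the first anchor. Validity is preserved. There are at most $k$ distinct partitions, and each part now contains exactly one anchor.

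**Reduction to local sets.** If either structure is valid, then

$$
P_y=\bigotimes_{G\in\mathcal G_y}P_y[G]+\bigotimes_{C\in\mathcal C_y}P_y[C]-\bigotimes_{G\in\mathcal G_y,\,C\in\mathcal C_y}P_y[G\cap C]. \tag{7}
$$

Indeed, if $\mathcal G$ is valid, the first term is $P_y$ and the other two cancel. The other case is symmetric. A measure indexed by the empty set is understood as a scalar, with $P_y[\emptyset]=1$.

The common refinement of the partitions divides $[m]\setminus T$ into at most $(k+1)^k$ non-empty *cells*. Call $S$ *local* if it lies inside a part of some partition and $S\setminus T$ is a union of cells. Its *rank* is the number of these cells. All sets on the right of (7) are local. We construct a splicing formula for $P_y[S]$, for all $y$ and all local $S$, by induction on the rank.

**Choice of an anchor.** Suppose the rank of $S$ is positive. Each partition has at most one part containing $S\setminus T$. Since there are $k+1$ anchors, we can choose an anchor $j$ none of whose parts contains $S\setminus T$. Then $j\notin S$, since otherwise the part containing $S$ would be a part of $j$.

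If the rank is zero, then $|S|\le1$, and we choose any anchor $j\notin S$.

**The recursion.** For $U\not\ni j$, define a signed measure on the range of $X_U$ by

$$
K_z[U](E)=\mathbb E\big[(u_j^y-\mathbf 1\{y=z\})\,\mathbf 1\{X_U\in E\}\mid Y=z\big].
$$

It is obtained from $P_z[U\cup\{j\}]$ by weighting and integrating out coordinate $j$. By (2), $K_z[\emptyset]=0$. Conditioning on $Y$ gives

$$
w_yP_y[S](E)=\mathbb E\big[u_j^y\,\mathbf 1\{X_S\in E\}\big]-\sum_zw_zK_z[S](E). \tag{8}
$$

The first term on the right is a splicing formula. For the others, fix $z$, and let $G\in\mathcal G_z$ and $C\in\mathcal C_z$ be the parts containing $j$. We claim that if either structure is valid, then

$$
\begin{aligned}
K_z[S]={}&K_z[S\cap G]\otimes P_z[S\setminus G]+K_z[S\cap C]\otimes P_z[S\setminus C]\\
&-K_z[S\cap G\cap C]\otimes P_z[(S\cap C)\setminus G]\otimes P_z[(S\cap G)\setminus C]\otimes P_z[S\setminus(G\cup C)].
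\end{aligned} \tag{9}
$$

Suppose $\mathcal G$ is valid. Given $Y=z$, the coordinates in $G$, which include $j$, are independent of the rest. So for every $U\not\ni j$,

$$
K_z[U]=K_z[U\cap G]\otimes P_z[U\setminus G],\qquad P_z[U]=P_z[U\cap G]\otimes P_z[U\setminus G].
$$

Taking $U=S$ shows that the first term of (9) is $K_z[S]$. Taking $U=S\cap C$ in the first identity and $U=S\setminus C$ in the second shows that the other two terms cancel. Since (9) is symmetric in $G$ and $C$, the claim follows.

**Termination.** Each term of (9) has one factor $K_z[U]$, where $U$ lies in a part of $j$. The only anchor in that part is $j\notin S$, so $U\subseteq S\setminus T$. If $U$ is empty, the term vanishes. This settles rank zero.

If $U$ is non-empty, it is a proper subset of $S\setminus T$ by the choice of $j$. Thus $U\cup\{j\}$ is local and has smaller rank than $S$. The other factors of the term are marginals on local subsets of $S\setminus U$, which also have smaller rank.

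Splicing formulas are closed under sums, tensor products, multiplication by $w_z^{\pm1}$ or by $u_j^y$ for a coordinate $j$ that is present, and integration of a coordinate. Hence (8) and (9) complete the induction. No choice in the construction depends on which structure is valid.

The recursion has depth at most $(k+1)^k+1$, and each step has $O(q)$ terms with at most four recursive factors. This gives the stated size bounds. ∎

### C. Proof of Lemma 3

There are at most $\kappa$ terms. Each is an average of $\omega\varphi(X^\sigma)$ over $\lfloor n/b\rfloor$ independent tuples, where $|\omega|\le\kappa$ and $\omega$ does not depend on $\varphi$. Composition with the splicing map does not increase the VC dimension.

By symmetrization, contraction and the VC bound on Rademacher averages [6, Sec. 3], the expected uniform deviation is at most $\kappa\sqrt{(D+1)/n}$. The bounded differences inequality then gives (a).

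For (b), use $\hat A^{-1}-A^{-1}=\hat A^{-1}(A-\hat A)A^{-1}$. When $\eta\le1/\kappa$, every factor of $\omega$ remains bounded by $\kappa$ and changes by at most $\kappa\eta$. The number of factors depends only on $p$. ∎

### D. Proof of Lemma 4

Let $\Theta_l=\Theta(\cdot,\cdot,l)$ and $\Theta_+=\sum_l\Theta_l=A_1\operatorname{diag}(w)A_2^{\mathsf T}$. Then $\|\Theta_+^{-1}\|\le\kappa$, and

$$
\Theta_l\Theta_+^{-1}=A_1\operatorname{diag}\big(A_3(l,\cdot)\big)A_1^{-1}.
$$

The largest eigenvalue is $A_3(l,l)$, and it exceeds the others by at least $\delta/2$. Its eigenvector, normalized to have sum one, is column $l$ of $A_1$.

The same matrix computed from the input differs by at most $\kappa\tau$. By the Bauer–Fike theorem, each of its eigenvalues is within $\kappa\tau$ of an exact one. On the circle of radius $\delta/4$ around $A_3(l,l)$, the exact resolvent has norm at most $\kappa$. Hence the spectral projector of this circle changes by at most $\kappa\tau$ and keeps rank one.

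The normalized eigenvector for the eigenvalue with the largest real part therefore recovers column $l$ of $A_1$ within $\kappa\tau$. We obtain $A_2$ and $A_3$ by symmetry, and $w$ by applying the estimate of $A_1^{-1}$ to the first marginal of the table. ∎

### E. Proof of Lemma 5

(a) By Hoeffding's inequality and Lemma 4, for all correct $T$ we estimate $w$ and the matrices of the members of $T$ within $\tau/\kappa$.

The number of choices of $T$, $R$, two listed structures, $S$, $v$, $y$ and a threshold is at most

$$
m^{k+1}(m+1)^L(k+1)^{kL}\,2^Lq^4(L+1).
$$

Apply Lemma 3 to each choice with a correct $T$, and take a union bound. By Lemma 2, each estimate (3) is within $\tau$ of the truth. Taking running maxima and truncating preserves this bound.

For the remaining parts, write $\nu_S$ for the true law of $N_S$ given $Y=y$. We use the inequality

$$
d(\nu*\rho,\nu'*\rho')\le d(\nu,\nu')+d(\rho,\rho').
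$$

(b) If $G$ is a group of class $y$, then $\nu_S=\nu_{S\cap G}*\nu_{S\setminus G}$. By (a), the set $R\cap G$ passes. So members of different groups are not tied.

(c) Let $|S|\ge2$. Since no pair is tied, some passing $B$ splits $S$ into two non-empty sets. By (a),

$$
d(\nu_S,\nu_{S\cap B}*\nu_{S\setminus B})\le6\tau.
$$

By induction, $\nu_S$ is within $6(|S|-1)\tau$ of the convolution of the laws of its summands. ∎

### F. Proof of Lemma 6

Assume the event of Lemma 5 with $L=3$. Assume also that the empirical laws of all triples of predictions have entrywise error at most $\tau$. Together these hold with probability at least $1-\beta$. Let $I$ be the set of $\delta$-good classifiers.

**A correct $T$ is accepted.** Its estimates have error at most $\kappa\tau$. Hence $\hat w_y\ge\delta/2$ and $I\subseteq\hat I$. By Lemma 5(b), $\mathcal C$ refines the true structure, so its parts are small enough.

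A triple spread in $\mathcal C$ has no ties. Apply Lemma 5(c) to the event $N_R=3$, for every pattern. The class-conditional probabilities of the triple are within $18\tau$ of the products of their marginals. Therefore its empirical law is within $\kappa\tau$ of the fitted table. We take $\kappa_0$ to be this last $\kappa$.

**Every accepted output is accurate.** Let $T$ be any accepted set. We have $|I\cap\hat I|\ge m-2s$. By Lemma 1, there is a set $T'\subseteq I\cap\hat I$ of size $k+1$ that is spread both in the true structure and in $\mathcal C$.

The law of any triple in $T'$ equals the table (4) of the true parameters. It is also within $(\kappa_0+1)\tau$ of the table of the estimated parameters. On this input, the procedure of Lemma 4 returns values within $\kappa\tau$ of both parameter sets. So $\hat w$, and $\hat A_i$ for $i\in T'$, have error at most $\kappa\tau$.

Now let $j\notin T'$. In each of the $k$ partitions, $j$ shares a part with at most one member of $T'$. Hence $\{i,j\}$ is spread in both structures for some $i\in T'$. At least $k+1-p\ge2$ members of $T'$ share no part of $\mathcal C$ with $j$, so this pair extends to a triple spread in $\mathcal C$. Summing the acceptance condition over the third classifier gives

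$$
\big\|A_j\operatorname{diag}(w)A_i^{\mathsf T}-\hat A_j\operatorname{diag}(\hat w)\hat A_i^{\mathsf T}\big\|\le\kappa\tau .
$$

The matrix $\operatorname{diag}(w)A_i^{\mathsf T}$ is estimated within $\kappa\tau$, and its inverse has norm at most $\kappa$. It follows that $\|A_j-\hat A_j\|\le\kappa\tau$.

The claims about $\hat I$ follow from $\tau\le1/\kappa$ and the perturbation identity in Appendix C. The running time follows because there are at most $m^{k+1}$ choices of $T$, each requiring $O(m^3)$ local computations on at most three classifiers and $T$. ∎

### G. Proof of Lemma 7

The sample size of Theorem 2 is at least $\kappa(L\log m+\log(1/\beta))/\tau^2$, so Lemmas 5 and 6 apply. Let $\eta\le\kappa\tau$ bound the errors of $\hat A$. Our choice of $\tau$ ensures that

$$
\tau+3\eta+18qL\tau\le\delta\varepsilon/128. \tag{10}
$$

Replacing $\hat A$ by $A$ changes $\Phi_R$ pointwise by at most $\eta$. Apply Hoeffding's inequality to these modified functions, with a union bound over $R$. It shows that the empirical mean $\bar\Phi_R$ satisfies

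$$
|\bar\Phi_R-\mathbb E\Phi_R|\le\tau+2\eta\qquad\text{for all }R.
$$

Here and below, expectations are over a fresh instance. We allow each of these three events a failure probability of $\beta/6$.

Since $\hat A_j$ is $\delta/2$-good for $j\in R$,

$$
\big|\mathbb E[Z_y\mid Y=y]\big|\le\eta,\qquad \mathbb E[Z_z\mid Y=y]\le-\delta/2+\eta\quad(z\ne y). \tag{11}
$$

(a) We always have $\Phi_R\ge Z_Y$. If $\hat Y_R\ne Y$, then $Z_Y\le Z_{(2)}$, and so $\Phi_R\ge Z_Y+\delta/8$. For a certified $R$, (10) and (11) therefore give

$$
\frac\delta8\Pr(\hat Y_R\ne Y)\le\mathbb E[\Phi_R-Z_Y]\le\bar\Phi_R+\tau+3\eta\le\frac{\delta\varepsilon}{32}.
$$

(b) Suppose that for some correct $T$, no pair in $R$ is tied for any class. Condition on $Y=y$. Consider the event that $Z_y$ is at most $\delta/8$ below its mean, and every other $Z_z$ is at most $\delta/8$ above its mean. By Lemma 5(c) for constant patterns and Hoeffding's inequality, this event fails with probability at most

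$$
q\big(e^{-L\delta^2/32}+6L\tau\big).
$$

On the event, (11) and $\eta\le\delta/16$ give $Z_y\ge-3\delta/16$, and $Z_z\le-5\delta/16$ for $z\ne y$. Hence $\Phi_R=Z_Y$ there. In all cases $\Phi_R-Z_Y\le3$. Therefore

$$
\bar\Phi_R\le\tau+3\eta+3q\big(e^{-L\delta^2/32}+6L\tau\big)\le\frac{\delta\varepsilon}{128}+\frac{3\delta\varepsilon}{400}<\frac{\delta\varepsilon}{64},
$$

and $R$ is certified. ∎

### H. Proof of Lemma 8

**Construction.** Put $\lambda=(3/4)^{\ell/r}$ and $M=\lceil\lambda^{-1/(4r)}\rceil$. Then $M$ grows exponentially in $\ell$, and $M^{2r}\lambda$ decays exponentially.

Draw the split. For each class and each of its hidden groups, draw a *pool* of $M$ independent entries from the law of that group under $\mu$. Replace the law of the group by a uniform choice from its pool. Keep the other groups unchanged, and keep all groups independent given the label. This defines the ensemble.

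A *combination* is a class together with one entry from each of its pools. There are at most $2M^r$ combinations. By condition 2, an entry takes any prescribed values on its coordinates in $\Lambda$ with probability at most $\lambda$. So, except with probability $4M^{2r}\lambda=o(1)$, all combinations differ on $\Lambda$.

For each combination, independently draw $V$ from its conditional law under $\mu$, which is well defined by condition 3. Let $h(x)$ be this value if $x$ agrees with the combination on $\Lambda$, breaking ties arbitrarily. If $x$ agrees with no combination, let $h(x)=-1$.

**Part (a).** By Hoeffding's inequality, all confusion matrices are within $M^{-1/4}$ of those of $\mu$, except with probability $4me^{-2\sqrt M}=o(1)$.

When all combinations differ, $\operatorname{err}(h)$ is the average of $\mathbf 1\{V\ne y\}$ over a uniform class $y$ and a uniform combination of that class. This average has mean $\mu(V\ne Y)$. Given the split, two of its terms are independent unless they share an entry, so its variance is at most $r/M$. By Chebyshev's inequality, it is within $M^{-1/4}$ of its mean with probability $1-o(1)$. Take $\gamma$ small enough that $M^{-1/4}\le e^{-\gamma\ell}$.

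**Part (b).** Let $n=\lfloor e^{\gamma\ell}\rfloor$. For each of $n$ instances, draw $r$ uniform pool indices independently of its label, and use only the first if its class has a single pool. Except with probability $rn^2/M$, no index repeats in the same position. This probability is $o(1)$ for small $\gamma$.

Conditionally on any such choice of indices, the triples $(X^{(t)},Y^{(t)},V^{(t)})$ are independent with law $\mu$, where $V^{(t)}$ is the value drawn for the combination used. They are also independent of the split. Given the split and the sample, the unused entries are fresh draws. In particular, (b) holds.

**Part (c).** Keep this conditioning. Define an *ideal run* of the algorithm on the same unlabeled sample. A query $x$ is answered by $V^{(t)}$ if $x_\Lambda=X^{(t)}_\Lambda$ for some $t$, taking the first such $t$, and by $-1$ otherwise. The law of this run depends only on the law of $(X,V)$. Its queries are functions of the sample and the algorithm's own randomness.

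If all combinations differ, the real and ideal runs coincide unless an ideal query agrees on $\Lambda$ with a combination that is not in the sample. We bound the probability of this.

By condition 2 and Hoeffding's inequality, any two sampled instances differ in at least $\ell/4$ coordinates of $\Lambda$, except with total probability $n^2e^{-\ell/32}$. Fix such a sample and an ideal query $x$. There are two cases.

- **The combination contains an unused entry.** The probability that $x$ agrees with some unused entry on its coordinates in $\Lambda$ is at most $2rM\lambda$.
- **All its entries are used.** Then they come from at least two instances. One of these differs from $x$ in at least $\ell/8$ coordinates of $\Lambda$, yet agrees with $x$ on a whole piece $\Lambda_i$. A random piece avoids a fixed set of at least $\ell/8$ coordinates with probability at most $(1-1/r)^{\ell/8}$. A union bound over instances and pieces gives $nr(1-1/r)^{\ell/8}$.

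Summing over at most $n$ queries, the two runs differ with probability at most

$$
o(1)+n^2e^{-\ell/32}+2nrM\lambda+n^2r(1-1/r)^{\ell/8}.
$$

This is $o(1)$ when $\gamma=\gamma(r)$ is small enough. ∎
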